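\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\renewcommand{\O}{\mathcal O}
\newcommand{\cO}{\overline{\mathcal O}}
\newcommand{\bO}{\partial\mathcal O}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Corollary}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}[Remark]{Example}
\numberwithin{equation}{section}

\title{A sharp uniqueness criterion for the stochastic heat equation
with variable structure and degenerate multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

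\begin{document}
\maketitle

\begin{abstract}
We study the Dirichlet problem for the scalar equation
$dX-\Delta X\,dt+f(X)\,dt=b(X)\,dW$ on a smooth bounded domain of any
dimension, with $b$ Lipschitz, $f$ of linear growth and regular initial data.
The noise is Lipschitz in space, vanishes on the boundary, and has one mode
bounded below by a positive multiple of the first eigenfunction. It may consist
of this mode alone. For piecewise Lipschitz $f$ we prove that there is a unique
strong solution for all such data if and only if $b$ vanishes at no downward
jump of $f$. The main case is a downward jump at the boundary value $0$. There
the noise is exactly critical, yet no bound on the size of the jump is needed.
If the noise vanishes like a higher power of the distance to the boundary,
uniqueness can fail. In the uniqueness theorem $f$ may be merely measurable away
from $0$ and from the zeros of $b$.
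\end{abstract}

\section{Introduction}
The subject of this paper is the stochastic parabolic equation
\begin{equation}\label{eq}
\begin{array}{ll}
dX-\Delta X\,dt+f(X)\,dt=b(X)\,dW&\text{in }(0,T)\times\O,\\
X=0&\text{on }(0,T)\times\bO,\\
X(0,\xi)=x(\xi),&\xi\in\O,
\end{array}
\end{equation}
where $\O\subset\R^d$, $d\ge1$, is a bounded connected open set with smooth
boundary, $b$ is Lipschitz, $f$ is a Borel function of linear growth, and
\begin{equation}\label{noise}
W(t,\xi)=\sum_{j=1}^\infty g_j(\xi)\,\beta_j(t).
\end{equation}
Here the $\beta_j$ are independent Brownian motions, and
$g=(g_j)\colon\cO\to\ell^2$ is Lipschitz and vanishes on $\bO$. The model case
is $g_j=\mu_je_j$, where $e_j$ are the normalized Dirichlet eigenfunctions,
$-\Delta e_j=\lambda_je_j$, $e_1>0$.

If $f$ has jumps, \eqref{eq} is a system with variable structure, and $f$ has to
be replaced by its Filippov map \cite{F},
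\[
F(r)=\Big[\lim_{\delta\to0}\operatorname*{ess\,inf}_{|u-r|<\delta}f(u),\
\lim_{\delta\to0}\operatorname*{ess\,sup}_{|u-r|<\delta}f(u)\Big].
\]
Upward jumps are dissipative and are the source of sliding modes. Downward jumps
are repelling, and without noise they destroy uniqueness (see, e.g., \cite{FN}).
Barbu, Bonaccorsi and Tubaro \cite{BBT} constructed martingale solutions of
\eqref{eq} in the model case and studied their sliding behaviour. They recall
that the solution is strong and unique for monotone $f$, and they point out that
nondegenerate noise is too restrictive for sliding mode control. This leaves the
question of when the closed loop equation \eqref{eq} determines its own
trajectories.

The known theorems on uniqueness by noise do not answer it. In finite dimension
they go back to Zvonkin \cite{Z} and Veretennikov \cite{V}, and a degenerate case
is treated in \cite{LST}. For $d=1$ and space-time white noise, measurable $f$ is
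covered by \cite{GP,BGP} and distributional $f$ by \cite{ABLM,DHL}, with $b$
bounded away from zero. For Wright--Fisher white noise, uniqueness in law with
discontinuous drifts is studied in \cite{BMS,KT}. The abstract theorem of
\cite{DFPR} needs cylindrical noise. The recent results \cite{ABOS,ABGS} reach
higher dimensions, for H\"older drifts and additive noise acting on all modes. In
\eqref{eq} the noise may have rank one, so the drift cannot be removed by
Girsanov's theorem. Moreover, the noise vanishes on $\bO$ and at the zeros of $b$.

We assume that $g_1\ge c\,e_1$ for some $c>0$, which in the model case amounts to
$\mu_1\neq0$. The initial data vanish on $\bO$ and belong to $C^{1,\alpha}(\cO)$
for all $\alpha<1$. For piecewise Lipschitz $f$ we obtain a complete answer
(Corollary \ref{c:iff}):
\begin{quote}\em
Equation \eqref{eq} has a unique strong solution for every such initial datum if
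and only if $b(a)\ne0$ whenever $f(a-)>f(a+)$. Otherwise even uniqueness in law
fails.
\end{quote}
The positive part (Theorem \ref{t:main}) is more general. It requires only that,
up to a Lipschitz function, $f$ be nondecreasing near each zero of $b$ and
monotone, in either direction, near $0$. The condition on $g_1$ is sharp as well.
For additive noise with one nonnegative $C^2$ mode, it is necessary and
sufficient for all piecewise Lipschitz $f$ to be regularized (Corollary
\ref{c:iff2}).

The difficult case is a downward jump at $0$. The Dirichlet condition keeps the
solution on the repelling level exactly where the noise vanishes. On a half-line
the local model is
\[
dX=(X_{\xi\xi}+\alpha\sgn X)\,dt+\xi\,d\beta ,
\]
and it is invariant under $X\mapsto\lambda^{-2}X(\lambda^2t,\lambda\xi)$. So the
drift does not become small at short scales, and one might expect uniqueness only
for small $\alpha$. We prove it for every $\alpha$, as follows. Given two
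solutions, we drive one of them by $\beta_1+h$ instead of $\beta_1$, where $h$
rises to $K\sqrt s$ in time $s$. For large $K$ this opens a gap between their
normal derivatives. A De Giorgi iteration shows that the gap stays open, and so
the solutions remain almost ordered. Because the scaling is critical, the
Cameron--Martin norm of $h$ does not tend to zero with $s$. It does stay bounded,
and this is enough to remove the shift in the limit.

Several ingredients are borrowed. In the interior of $\O$ we apply Zvonkin's
change of variable \cite{Z} at each point $\xi$. Comparison has long been combined
with Girsanov's theorem to prove uniqueness \cite{GP,AL}, and noise selects
solutions of other order-preserving flows \cite{DLN,SY}. A stochastic De Giorgi
iteration appears in \cite{HWW}. What is new here is the treatment of the critical
boundary degeneracy and the resulting criteria.

Section 2 contains the existence and regularity of weak solutions. The uniqueness
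theorem is stated in Section 3 and proved there and in Section 4. Section 5 gives
the converse results.

\paragraph{Notation}
We write $\varphi=e_1$ and recall that $\varphi$ is comparable to
$\dist(\cdot,\bO)$. The norm of $L^p(\O)$ is $|\cdot|_p$, that of $L^m(\Omega)$ is
$\|\cdot\|_m$, and $|\cdot|$ is the norm of $\R^d$ or $\ell^2$. The Dirichlet heat
semigroup is $e^{t\Delta}$, and $p_t$ is the heat kernel of $\R^d$. We set
$\beta=(\beta_j)$ and
\[
\mathcal C=C([0,T];C^1(\cO)),\qquad \mathcal H=C^{1/8}([0,T];C^{3/2}(\cO)),
\]
so that $\mathcal H\subset\mathcal C$ compactly. On functions vanishing on $\bO$,
the map $u\mapsto u/\varphi$ is bounded from $C^{1+\alpha}(\cO)$ to
$C^\alpha(\cO)$ for $0\le\alpha<1$. The letter $C$ stands for constants that may
change from line to line.

\section{Weak solutions to equation \eqref{eq}}
The following hypotheses are in force in the whole paper.
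\begin{description}
\item[i)] $f\colon\R\to\R$ is Borel, $|f(r)|\le a_1(1+|r|)$, and $b$ is Lipschitz.
\item[ii)] $g\colon\cO\to\ell^2$ is Lipschitz and $g=0$ on $\bO$. In particular
$|g|\le C\varphi$.
\item[iii)] $x\in C^{1,\alpha}(\cO)$ for every $\alpha<1$, and $x=0$ on $\bO$.
\end{description}
For $g_j=\mu_je_j$, condition ii) holds if $\sum\mu_j^2\lambda_j^{(d+1)/2}<\infty$.
Indeed, $|e_j|_\infty\le C\lambda_j^{(d-1)/4}$ by \cite{G}, and
$|\nabla e_j|_\infty\le C\lambda_j^{1/2}|e_j|_\infty$. For $d\le3$ this includes
the condition $\sum\mu_j^2\lambda_j^2<\infty$ intended in \cite{BBT}.

\begin{Definition}\label{d:sol}
A weak (martingale) solution of \eqref{eq} consists of a filtered probability
space carrying the Brownian motions $\beta_j$, a continuous adapted
$L^2(\O)$-valued process $X$ and a progressively measurable $\eta$ such that
\begin{equation}\label{mild}
X(t)=e^{t\Delta}x-\int_0^te^{(t-s)\Delta}\eta(s)\,ds
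+\int_0^te^{(t-s)\Delta}b(X(s))\,dW(s),
\end{equation}
\begin{equation}\label{incl}
\eta\in F(X)\ \text{ a.e.},\qquad \eta=f(X)\ \text{ a.e. on }\{b(X)g\ne0\}.
\end{equation}
We say that \eqref{eq} has a unique strong solution if there is a Borel map $\Psi$
such that, on any such space, $\Psi(\beta)$ is a solution and every solution is
a.s.\ equal to $\Psi(\beta)$.
\end{Definition}

By \eqref{occ} below, the second condition in \eqref{incl} follows from the first
when $f$ is continuous a.e. In that case these are just the Filippov solutions.
For general Borel $f$ the second condition is needed, since $F(r)$ may be a
nontrivial interval for every $r$.

We use three known linear estimates. First, for $0<t\le1$ the kernel of
$e^{t\Delta}$ is bounded above and below by expressions of the form
\begin{equation}\label{kernel}
c\,t^{-d/2}\Big(1\wedge\frac{\varphi(\xi)}{\sqrt t}\Big)
\Big(1\wedge\frac{\varphi(y)}{\sqrt t}\Big)\exp\Big(-c'\,\frac{|\xi-y|^2}t\Big),
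\end{equation}
see \cite{D,Zh,S}. Next, for a progressively measurable $\ell^2$-valued field
$\Sigma$ put $N_\Sigma(t)=\int_0^te^{(t-s)\Delta}\Sigma(s)\cdot d\beta(s)$. The
Burkholder and Minkowski inequalities give, for $m\ge2$,
\begin{equation}\label{bdg}
\|N_\Sigma(t,\xi)\|_m^2\le
C_m\int_0^t\big(e^{(t-s)\Delta}\|\Sigma(s,\cdot)\|_m\big)^2(\xi)\,ds .
\end{equation}
Finally, by stochastic maximal regularity \cite[Theorems 1.1 and 1.2]{NVW}, for
all large $p$,
\begin{align}
\E\|N_\Sigma\|^p_{L^p(0,T;W_0^{1,p})}
&\le C\,\E\int_0^T\|\Sigma\|^p_{L^p(\O;\ell^2)}\,dt,\label{mr1}\\
\E\|N_\Sigma\|^p_{L^p(0,T;W^{2,p})}+\E\|N_\Sigma\|^p_{\mathcal H}
&\le C\,\E\int_0^T\|\Sigma\|^p_{W_0^{1,p}(\O;\ell^2)}\,dt.\label{mr2}
\end{align}
In \eqref{mr2} we used the embedding $H^{1/6,p}(0,T;H^{5/3,p}(\O))\subset\mathcal H$.

\begin{Lemma}\label{l:reg}
Let $X$ satisfy \eqref{mild} with $|\eta|\le a_2(1+|X|)$, and let $N=N_{b(X)g}$.
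Then $X$ and $N$ have moments of all orders in $\mathcal H$ and in
$L^p(0,T;W^{2,p}(\O))$, $p<\infty$. For a.e.\ $\xi$, $X(\cdot,\xi)$ is a real
It\^o process with $dX=(\Delta X-\eta)\,dt+b(X)\,g\cdot d\beta$. For every Borel
$\phi\ge0$,
\begin{equation}\label{occ}
\E\int_0^T\!\!\int_\O\phi(X)\,b^2(X)\,|g|^2\,d\xi\,dt\le C\int_\R\phi(r)\,dr .
\end{equation}
All the bounds depend on $\eta$ only through $a_2$.
\end{Lemma}
\begin{proof}
Write $\eta=\eta_0+\eta_1X$ and $b(X)=b(0)+b_1X$, with bounded progressively
measurable $\eta_0,\eta_1,b_1$. By the contraction principle the resulting linear
equation has a unique solution in $L^p(\Omega\times(0,T)\times\O)$ for each
$p\ge2$. By stopping and Gronwall's lemma $X$ lies in this space for $p=2$, and
hence for all $p$.

By iii) and the parabolic $L^p$ theory, $X-N$ has a finite $p$-th moment in
$W^{1,p}(0,T;L^p)\cap L^p(0,T;W^{2,p})$, which is contained in $\mathcal H$ for
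large $p$. Now \eqref{mr1} bounds $X$ in $L^p(0,T;W_0^{1,p})$. By ii), $b(X)g$ is
then bounded in $L^p(0,T;W_0^{1,p}(\O;\ell^2))$, and \eqref{mr2} applies. Thus the
equation holds in $L^2(\O)$, and by the stochastic Fubini theorem it holds for
a.e.\ $\xi$.

By Tanaka's formula, the expected local time of $X(\cdot,\xi)$ at any level is at
most
\[
C\,\E\int_0^T|\Delta X-\eta|\,dt+C\,\E\Big(\int_0^Tb^2(X)|g|^2\,dt\Big)^{1/2}.
\]
The occupation times formula and an integration in $\xi$ give \eqref{occ}.
\end{proof}

The next lemma turns moment bounds into pathwise bounds. For a nonempty closed set
$\Gamma\subset\cO$ we put
\[
\varpi(t,\xi)=t+\dist(\xi,\Gamma)^2 .
\]

\begin{Lemma}\label{l:path}
Let $\Xi$ be a random field on $[0,T]\times\cO$ with $\Xi(0,\cdot)=0$ and with
$\frac18$-H\"older constant $H$, $\E H\le C_0$. Suppose that
$\|\Xi\|_m\le C_m\varpi^\gamma$ for all $m\ge2$. Then for $0<\gamma'<\gamma$ we
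have $|\Xi|\le\Theta\,\varpi^{\gamma'}$. The random variable $\Theta$ is bounded
in probability, uniformly over all fields with the same constants.
\end{Lemma}
\begin{proof}
The integral $I_m=\iint(|\Xi|/\varpi^\gamma)^m$ has bounded expectation. Let
$y=|\Xi(t,\xi)|>0$ and $r=(y/2H)^8$. Then $r\le t$, since $\Xi(0,\xi)=0$. The
points within distance $r$ of $(t,\xi)$ form a set of measure at least $cr^{d+1}$,
on which $|\Xi|\ge y/2$ and $\varpi\le C\varpi(t,\xi)$. Hence
$y^{m+8(d+1)}\le CH^{8(d+1)}I_m\,\varpi(t,\xi)^{\gamma m}$. Take $m$ large.
\end{proof}

\paragraph{Approximation.}
Let $\varrho\in C_0^\infty(\R)$ be a probability density, not necessarily even, and
set
\begin{equation}\label{fn}
f_n(r)=\int_\R(f\mathbf 1_{[-n,n]})(r+y/n)\,\varrho(y)\,dy .
\end{equation}
The $f_n$ are Lipschitz, have uniform linear growth, and converge to $f$ in
$L^1_{\rm loc}$. Let $X_n$ be the strong solution of \eqref{eq} with $f_n$ in place
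of $f$. The following result is obtained by the compactness method of \cite{BBT},
together with \eqref{occ}.

\begin{theorem}\label{t:ex}
The laws of $(X_n,\beta)$ are tight on $\mathcal C\times C([0,T];\R^{\mathbb N})$,
and every limit point is the law of a weak solution of \eqref{eq}.
\end{theorem}
\begin{proof}
Tightness follows from Lemma \ref{l:reg}. By Skorokhod's theorem we may assume
that a subsequence converges a.s., with $X_n\to X$, and that $f_n(X_n)\to\eta$
weakly in $L^2(\Omega\times(0,T)\times\O)$. The stochastic integrals converge
\cite[Lemma 3.1]{GK}, so \eqref{mild} holds. The equation expresses
$\int_0^t\eta\,ds$ through $X$ and $\beta$, and so $\eta$ has a progressively
measurable version. The upper and lower limits of $f_n(X_n)$ lie in $F(X)$, and
Mazur's theorem gives $\eta\in F(X)$.

Let $\chi\ge0$ be continuous with compact support, and put
$\omega(r,\xi)=\chi(r)b^2(r)|g(\xi)|^2$. By \eqref{occ},
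\[
\E\iint\omega(X_n)\,|f_n-f_l|(X_n)+\E\iint\omega(X)\,|f-f_l|(X)
\le C\int_\R\chi\,\big(|f_n-f_l|+|f-f_l|\big).
\]
For fixed $l$ we have $\omega(X_n)f_l(X_n)\to\omega(X)f_l(X)$ in $L^1$. Letting
$n\to\infty$ and then $l\to\infty$, we get $\omega(X)\eta=\omega(X)f(X)$ a.e. Since
$\chi$ is arbitrary, \eqref{incl} follows.
\end{proof}

\section{Strong solution to equation \eqref{eq}}
We call $f$ \emph{dissipative near} $a\in\R$ if $r\mapsto f(r)+Cr$ is
nondecreasing on a neighbourhood of $a$ for some $C$.

\begin{Hypothesis}\label{h}
{\rm(a)} $g_1\ge c\,\varphi$ on $\O$ for some $c>0$.\\
{\rm(b)} $f$ is dissipative near each zero of $b$.\\
{\rm(c)} Either $f$ or $-f$ is dissipative near $0$.
\end{Hypothesis}

\begin{theorem}\label{t:main}
Under {\rm i)--iii)} and Hypothesis \ref{h}, equation \eqref{eq} has a unique
strong solution $X$. For every choice of $\varrho$ in \eqref{fn}, $X_n\to X$ in
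probability in $\mathcal C$.
\end{theorem}

\begin{Example}
Let $\alpha>0$ and $x=0$. For $\mu=0$ the equation
\[
dX=(\Delta X+\alpha\sgn X)\,dt+\mu\,e_1\,d\beta_1
\]
has a positive, a negative and a zero solution. For every $\mu\ne0$ it has exactly
one solution, in every dimension. The theorem also covers
$f(r)=-\alpha\sgn r+\alpha'\sgn(r-1)$, $\alpha'>0$, with $b(r)=1-r$. Here the noise
vanishes on the attracting level $X=1$, as sliding mode control requires.
\end{Example}

We begin the proof with two preparatory steps.

\paragraph{Coupling of two solutions.}
Take two weak solutions, possibly on different spaces. Let
$\mathbb W=C([0,T];\R^{\mathbb N})$. On $\mathbb W\times[0,1]^2$, with the product
of the Wiener and Lebesgue measures, denote the coordinates by
$(\beta,\theta_1,\theta_2)$. There are Borel maps
$\Psi_i\colon\mathbb W\times[0,1]\to\mathcal C$ such that
$(\Psi_i(\beta,\theta_i),\beta)$ has the law of the $i$-th solution together with
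its noise. For deterministic $h\in H^1(0,T)$ with $h(0)=0$, put
\[
X=\Psi_1(\beta,\theta_1),\qquad Y^h=\Psi_2(\beta+h,\theta_2),
\]
where $h$ is added to $\beta_1$ only.

This is the Yamada--Watanabe coupling (see \cite{K}). Given $\beta$, the two
processes are independent, and their conditional laws on $[0,t]$ depend only on
$\beta|_{[0,t]}$. Hence $\beta$ is a Brownian motion for the filtration generated
by $(X,Y^h,\beta)$, and $X$ solves \eqref{eq}. By Girsanov's theorem, $Y^h$ solves
\eqref{eq} with the additional term $\dot h\,b(Y^h)g_1\,dt$ on the right. Its law
is equivalent to that of $Y^0$, so its paths have the regularity given by Lemma
\ref{l:reg}.

It is enough to prove that
\begin{equation}\label{goal}
Y^0\ge X\quad\text{a.s.}
\end{equation}
Indeed, symmetry then gives $X=Y^0$. Two conditionally independent variables that
are a.s.\ equal are a function of the conditioning variable. So all solutions
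equal one and the same adapted function $\Psi(\beta)$, and Theorem \ref{t:ex}
provides a solution. That theorem also shows that
$(X_n,\beta)\to(\Psi(\beta),\beta)$ in law, which implies convergence in
probability (cf.\ \cite[Lemma 1.1]{GK}).

We distinguish two cases. In the \emph{dissipative case}, $f$ is dissipative near
$0$. In the \emph{critical case} it is not. Then $-f$ is dissipative near $0$ by
(c), and $b(0)\neq0$ by (b). After changing the signs of $b$ and $\beta$ if
necessary, we assume in the critical case that $b(0)>0$.

\paragraph{The equation for the difference.}
Write $Y=Y^h$ and $Z=Y-X$, and let $\eta_X,\eta_Y$ be the two drifts. Fix $p=d+4$
and $R>2\|x\|_{C^1}$, and set
\[
\tau_R=T\wedge\inf\Big\{t:\|X(t)\|_{C^1}+\|Y(t)\|_{C^1}
+\int_0^t|\Delta X|_p^p\,ds\ge R\Big\}.
\]
Until the end of Section 4 we work on $[0,\tau_R]$. Unless otherwise indicated,
constants may depend on $R$ but not on $h$.

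Let $\mathcal Z$ be the set of zeros of $b$ in $[-R,R]$, with the point $0$ added in
the dissipative case. Choose $\chi\in C_0^\infty(\R;[0,1])$, equal to $1$ near
$\mathcal Z$, such that $f$ is dissipative near each point of
$\operatorname{supp}\chi$. In the critical case $\chi$ then vanishes near $0$. We
have
\begin{equation}\label{osl}
\chi(r')y'-\chi(r)y\ge-C(r'-r)
\quad\text{for }-R\le r<r'\le R,\ y\in F(r),\ y'\in F(r').
\end{equation}
For small $r'-r$ this follows by writing the left side as
$\chi(r')(y'-y)+(\chi(r')-\chi(r))y$. Otherwise it follows from boundedness.

Put $f_*=(1-\chi)f\mathbf 1_{[-R,R]}$. On the support of $f_*$, $|b|$ is bounded
below. By (a) and \eqref{incl}, $\eta_X=\chi(X)\eta_X+f_*(X)$, and the same holds
for $Y$. Choose $r_0\in(0,R)$ so that on $[-r_0,r_0]$:
\begin{itemize}
\item in the dissipative case, $f_*=0$;
\item in the critical case, $\chi=0$, $b\ge b(0)/2$, and $f_*(r)-Cr$ is
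nonincreasing.
\end{itemize}
Since $|X|+|Y|\le C\varphi$, there is $\delta>0$ such that $|X|,|Y|\le r_0$ on the
larger of the two boundary layers
\[
L_1=\{\varphi\le\delta\}\subset L_2=\{\varphi\le2\delta\}.
\]
Let $\zeta$ be smooth, $0\le\zeta\le1$, with $\zeta=0$ on $\{\varphi\le\delta/2\}$
and $\zeta=1$ outside $L_1$. Define
\[
\Phi(\xi,r)=\int_0^r\exp\Big(\frac{2\zeta(\xi)}{|g(\xi)|^2}
\int_0^y\frac{f_*(u)}{b^2(u)}\,du\Big)\,dy,
\]
the quotients being zero where their numerators vanish. A prime will denote
$\partial_r$. The function $\Phi'$ is Lipschitz in $(\xi,r)$, takes values in some
interval $[1/M,M]$, and equals $1$ where $\varphi\le\delta/2$. Moreover,
$\frac12|g|^2b^2\Phi''=\zeta f_*\Phi'$ for a.e.\ $r$. The It\^o--Tanaka and
occupation times formulas therefore give, for a.e.\ $\xi$,
\[
d\Phi(\xi,X)=\Phi'(\xi,X)\big[(\Delta X-q_X)\,dt+b(X)\,dW\big],
\]
where $q_X=\chi(X)\eta_X+(1-\zeta)f_*(X)$. The same holds for $Y$, with the
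additional drift. Set
\[
U=\Phi(\xi,Y)-\Phi(\xi,X)=IZ,\qquad
I=\int_0^1\Phi'(\xi,X+\theta Z)\,d\theta,\qquad J=\Phi'(\xi,Y).
\]
Then $I,J\in[1/M,M]$, $|\nabla I|\le C$, $|\nabla J|\le C\varphi$, and
$|J-I|+|J-\Phi'(\xi,X)|\le C|Z|$. Using
$J\Delta Z=\dv(J\nabla Z)-\nabla J\cdot\nabla Z$, we obtain
\begin{equation}\label{dU}
dU=\big[\dv(\nabla U+P)+Q-Jq+\dot h\,J\,b(Y)g_1\big]\,dt+S\cdot d\beta ,
\end{equation}
where
\begin{align*}
P&=J\nabla Z-\nabla U=(J-I)\nabla Z-Z\nabla I,\\
Q&=-\nabla J\cdot\nabla Z+(J-\Phi'(\xi,X))(\Delta X-q_X),\\
S&=\big(Jb(Y)-\Phi'(\xi,X)b(X)\big)g,
\end{align*}
\begin{equation}\label{q}
q=\big[\chi(Y)\eta_Y-\chi(X)\eta_X\big]+(1-\zeta)\big[f_*(Y)-f_*(X)\big].
\end{equation}
With $V=1+|\Delta X|$ we have
\begin{equation}\label{PQS}
|P|+|S|\le C|U|,\qquad |Q|\le C\big(\varphi|\nabla U|+V|U|\big),\qquad
\int_0^{\tau_R}|V|_p^p\,dt\le C .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main} in the dissipative case]
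Take $h=0$. The second term in \eqref{q} vanishes, so $qU\ge-CU^2$ by \eqref{osl}.
From \eqref{dU} and \eqref{PQS},
\[
d|U|_2^2+|\nabla U|_2^2\,dt\le C\int_\O VU^2\,d\xi\,dt+d\mathcal M,
\]
where $\mathcal M$ is a local martingale. The Gagliardo--Nirenberg and Young
inequalities give
\[
C\int_\O VU^2\le C'|V|_p|\nabla U|_2^{d/p}|U|_2^{2-d/p}
\le|\nabla U|_2^2+C''(1+|V|_p^p)\,|U|_2^2 .
\]
Hence $\exp\big(-C''\int_0^t(1+|V|_p^p)\,ds\big)|U(t)|_2^2$, stopped at $\tau_R$, is
a nonnegative supermartingale starting from $0$. So $U=0$ on $[0,\tau_R]$. Letting
$R\to\infty$ gives \eqref{goal}.
\end{proof}

\section{The repelling jump at the boundary value}
We now treat the critical case. For $K,\Lambda\ge1$ and small $s>0$ we use the
shift
\begin{equation}\label{hs}
h(t)=h_s(t)=\begin{cases}Kt/\sqrt s,&0\le t\le s,\\
K\sqrt s\,\exp(\Lambda(t-s)),&s\le t\le T.\end{cases}
\end{equation}
For fixed $K$ and $\Lambda$, as $s\to0$ we have $h_s\to0$ uniformly and
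$\int_0^T\dot h_s^2\,dt\to K^2$.

\begin{Lemma}\label{l:shift}
For fixed $K$ and $\Lambda$, $Y^{h_s}\to Y^0$ in probability in $\mathcal C$ as
$s\to0$.
\end{Lemma}
\begin{proof}
By Lusin's theorem, for each $\eps>0$ there is a compact set
$\mathcal K\subset\mathbb W\times[0,1]$ of measure at least $1-\eps$ on which
$\Psi_2$ is uniformly continuous. By the Cameron--Martin formula and the
Cauchy--Schwarz inequality,
\[
\P\big((\beta+h_s,\theta_2)\notin\mathcal K\big)\le
\sqrt\eps\,\exp\Big(\frac12\int_0^T\dot h_s^2\,dt\Big).
\]
On the event that both $(\beta,\theta_2)$ and $(\beta+h_s,\theta_2)$ lie in
$\mathcal K$, the distance $\|Y^{h_s}-Y^0\|_{\mathcal C}$ is uniformly small for
small $s$. Let $s\to0$ and then $\eps\to0$.
\end{proof}

The shift raises the solution near $\bO$. Since $b$ may change sign, it can lower
the solution elsewhere, and so we need a barrier that changes sign too. The ratio
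$b(Y)g_1/\varphi$ is bounded on $\O$, and by (a) it is at least a positive constant
on $L_2$. Hence there are $c_1>0$ and a deterministic $\vartheta_1\in C^\infty(\cO)$
with
\[
b(Y)g_1\ge\vartheta_1\varphi\ \text{ on }\O,\qquad \vartheta_1=2c_1\ \text{ on }L_1 .
\]
We can then choose $c_0\in(0,1]$ and $\vartheta\in C^\infty(\cO)$ such that
\begin{equation}\label{theta}
\begin{gathered}
\vartheta=c_0\ \text{ on }L_1,\qquad \vartheta<0\ \text{ outside }L_2,\\
\vartheta\le y\,(\vartheta_1-c_1)\ \text{ on $\cO$ for all }y\in[1/M,M].
\end{gathered}
\end{equation}
Put $\psi=\vartheta\varphi$. Since $\vartheta$ and $\vartheta_1$ are constant near
$\bO$, we have
\begin{equation}\label{psi}
|\Delta\psi|+|\Delta(\vartheta_1\varphi)|\le C\varphi,\qquad J\,b(Y)g_1\ge\psi .
\end{equation}
Consider the $\mathcal F_s$-measurable event
\[
A_s=\{\tau_R\ge s,\ U(s)\ge h(s)\psi\text{ on }\O\}.
\]

\begin{Lemma}\label{l:open}
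There is $K=K(R)$ such that, for every $\Lambda$,
$\P(\{\tau_R\ge s\}\setminus A_s)\to0$ as $s\to0$.
\end{Lemma}
\begin{proof}
Let $\Sigma=(b(Y)-b(X))\,g\,\mathbf 1_{\{t\le s\wedge\tau_R\}}$. For
$t\le s\wedge\tau_R$,
\begin{equation}\label{Z}
Z(t)=\int_0^te^{(t-r)\Delta}\Big(\eta_X-\eta_Y+\frac K{\sqrt s}\,b(Y)g_1\Big)dr
+N_\Sigma(t).
\end{equation}
The field $\Sigma$ is bounded in $W_0^{1,p'}(\O;\ell^2)$ for every $p'<\infty$. By
\eqref{mr2}, the $\frac18$-H\"older constant of $N_\Sigma/\varphi$ has bounded
expectation. By \eqref{bdg}, $\|N_\Sigma(t,\xi)\|_m\le C_m\sqrt t$.

Now $|\Sigma|\le C|Z|\varphi$, and $t/\sqrt s\le\sqrt t$ for $t\le s$. So \eqref{Z}
gives $\|\Sigma(t,\xi)\|_m\le C_{m,K}\sqrt t\,\varphi(\xi)$. Applying \eqref{bdg}
again, with $e^{t\Delta}\varphi\le\varphi$, we get
$\|N_\Sigma(t,\xi)\|_m\le C_{m,K}\,t\,\varphi(\xi)$. Lemma \ref{l:path} with
$\Gamma=\cO$ yields
\[
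|N_\Sigma(s)|\le\Theta\,s^{3/4}\varphi ,
\]
where, for fixed $K$, $\Theta$ is bounded in probability uniformly in $s$.

By \eqref{kernel}, $e^{t\Delta}1\le Ct^{-1/2}\varphi$. By \eqref{psi},
$e^{t\Delta}(\vartheta_1\varphi)\ge(\vartheta_1-Ct)\varphi$. Inserting these bounds
in \eqref{Z}, we find on $\{\tau_R\ge s\}$ that
\[
Z(s)\ge K\sqrt s\,\Big(\vartheta_1-\frac CK-Cs-\frac{\Theta s^{1/4}}K\Big)\varphi ,
\]
with $C$ independent of $K$. Choose $K\ge2C/c_1$. Outside an event whose probability
tends to $0$, we then have $Z(s)\ge h(s)(\vartheta_1-c_1)\varphi$. Multiply by $I$
and use \eqref{theta}.
\end{proof}

\begin{Lemma}\label{l:keep}
For each $\eps>0$ there is $\Lambda=\Lambda(R,\eps)$, independent of $s$ and $K$,
with the following property. On $A_s$, outside an event of probability at most
$\eps$,
\[
U(t)\ge h(t)\,\big(\vartheta-\tfrac12c_0\big)\,\varphi\quad\text{on }\O
\text{ for all }t\in[s,\tau_R].
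\]
\end{Lemma}
\begin{proof}
We work on $A_s$, and all the quantities below are set to zero off $A_s$. The
function
\[
w=\vartheta-\frac{U}{h\varphi}
\]
is continuous on $[s,\tau_R]\times\cO$, and $w(s)\le0$. Let
\[
\tau=\tau_R\wedge\inf\{t\ge s:\max_{\cO}w(t)\ge c_0/2\}.
\]
It suffices to show that $w\le c_0/4$ on $[s,\tau]\times\cO$ outside an event of
probability $\eps$, since this forces $\tau=\tau_R$.

\emph{Step 1: the sign of the drift.} Let $s\le t\le\tau$ and consider a point of
$\O$ at which $w>0$. There $\vartheta-c_0/2\le U/(h\varphi)<\vartheta$, and so
$|U|\le Ch\varphi$. We examine \eqref{q} in three regions.
\begin{itemize}
\item In $L_1$ we have $U\ge c_0h\varphi/2>0$, that is, $Y>X$. The first bracket
vanishes. The second is at most $C|Z|$, because $f_*(r)-Cr$ is nonincreasing on
$[-r_0,r_0]$.
\item In $L_2\setminus L_1$ we have $\chi(X)=\chi(Y)=0$ and $\zeta=1$, so $q=0$.
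\item Outside $L_2$ we have $\zeta=1$ and $U<\vartheta h\varphi<0$, that is, $Y<X$.
Then $q\le C|Z|$ by \eqref{osl}.
\end{itemize}
Thus, up to time $\tau$,
\begin{equation}\label{sign}
|U|\le Ch\varphi\quad\text{and}\quad q\le Ch\varphi\qquad\text{on }\{w>0\}.
\end{equation}

\emph{Step 2: an energy inequality.} Since $\dot h=\Lambda h$ and
$\varphi w=\psi-U/h$, equation \eqref{dU} gives
\[
d(\varphi w)=-\frac1h\big[\dv(\nabla U+P)+Q-Jq\big]dt
-\Lambda\Big(Jb(Y)g_1-\frac Uh\Big)dt-\frac1h\,S\cdot d\beta .
\]
By \eqref{psi}, $Jb(Y)g_1-U/h\ge\varphi w$. For $0\le k\le c_0/2$ let
$z=\varphi\,(w-k)^+$. Then $z\in H_0^1(\O)$ and $0\le z\le\varphi$. On $\{w>k\}$ we
have $\nabla U/h=\nabla(\psi-k\varphi)-\nabla z$. Using \eqref{PQS}, \eqref{psi} and
\eqref{sign}, we obtain
\begin{align*}
-\frac2h\int_\O z\dv(\nabla U+P)
&=-2|\nabla z|_2^2-2\int_\O z\,\Delta(\psi-k\varphi)+\frac2h\int_\O\nabla z\cdot P\\
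&\le-\frac32|\nabla z|_2^2+C\int_{\{w>k\}}\varphi^2,\\
\frac2h\int_\O z\,(|Q|+Jq)+\frac1{h^2}\int_{\{w>k\}}|S|^2
&\le\frac12|\nabla z|_2^2+C\int_{\{w>k\}}V\varphi^2 .
\end{align*}
Apply It\^o's formula to $z^2$ for a.e.\ $\xi$ and integrate over $\O$. For
$s\le t\le\tau$ this yields
\begin{equation}\label{energy}
|z(t)|_2^2+\int_s^t\big(|\nabla z|_2^2+2\Lambda|z|_2^2\big)dr\le B_t+\mathcal M_t,
\qquad B_t=C\int_s^t\!\!\int_{\{w>k\}}V\varphi^2 ,
\end{equation}
where $\mathcal M$ is a continuous local martingale with $\mathcal M_s=0$.

Let $\mu$ be the measure $\varphi^2\,d\xi\,dt$ on $[s,\tau]\times\O$, and put
$a(k)=\mu\{w>k\}$. By H\"older's inequality and \eqref{PQS},
\begin{equation}\label{B}
B_\tau\le C\,a(k)^{1-1/p}\le C .
\end{equation}
Taking $k=0$ and expectations in \eqref{energy}, we get
\begin{equation}\label{start}
\E\int(w^+)^2\,d\mu\le C/\Lambda .
\end{equation}
Let $\mathcal E_k=\sup_{s\le t\le\tau}\big(|z(t)|_2^2+\int_s^t|\nabla z|_2^2\,dr\big)$.
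For constants $y,y'>0$ we have
\begin{equation}\label{maxi}
\P(\mathcal E_k> y,\ B_\tau\le y')\le y'/y .
\end{equation}
Indeed, $y'+\mathcal M$, stopped at $\tau$ or when $B$ exceeds $y'$, is a nonnegative
local martingale, and the maximal inequality applies to it.

\emph{Step 3: the iteration.} Let $\kappa=4/(d+2)$. The inequalities of H\"older,
Hardy and Gagliardo--Nirenberg give, for $0\le z\in H_0^1(\O)$,
\[
\int_\O z^{2+\kappa}\varphi^{-\kappa}
\le|z/\varphi|_2^\kappa\,|z|_{2(d+2)/d}^2\le C\,|\nabla z|_2^2\,|z|_2^\kappa .
\]
Therefore, for $k'>k$,
\begin{equation}\label{emb}
(k'-k)^{2+\kappa}a(k')\le\int\big((w-k)^+\big)^{2+\kappa}d\mu
\le C\,\mathcal E_k^{1+\kappa/2}.
\end{equation}
Since $p=d+4$, we have $(1-1/p)(1+\kappa/2)=1+\nu$ with $\nu=1/(d+2)$.

Set $k_n=c_0(\frac14-2^{-n-3})$, and let $\alpha_n>0$ be deterministic numbers. By
\eqref{B} and \eqref{maxi}, outside an event of probability $2^{-n-2}\eps$ the
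inequality $a(k_n)\le\alpha_n$ implies
$\mathcal E_{k_n}\le C2^n\eps^{-1}\alpha_n^{1-1/p}$. By \eqref{emb} it then implies
\[
a(k_{n+1})\le C_\eps D^n\alpha_n^{1+\nu},\qquad D=2^{3+3\kappa/2}.
\]
Choose $\alpha_n=\alpha_0D^{-n/\nu}$ with $\alpha_0^\nu=C_\eps^{-1}D^{-1/\nu}$. Then
the right side equals $\alpha_{n+1}$.

None of these constants depends on $\Lambda$, $K$ or $s$. By \eqref{start} we can
choose $\Lambda$ so large that $\P(a(k_0)>\alpha_0)\le\eps/2$. Outside an event of
probability $\eps$ we then have $a(k_n)\le\alpha_n$ for all $n$, and so
$a(c_0/4)=0$. By continuity, $w\le c_0/4$ on $[s,\tau]\times\cO$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main} in the critical case]
Given $\eps>0$, choose $R$ so large that
\[
\P\Big(\|X\|_{\mathcal C}+\|Y^0\|_{\mathcal C}+\int_0^T|\Delta X|_p^p\,dt\ge R-1\Big)
\le\eps .
\]
Take $K$ from Lemma \ref{l:open} and $\Lambda$ from Lemma \ref{l:keep}, and let
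$s\to0$. By Lemma \ref{l:shift}, $\limsup_{s\to0}\P(\tau_R<T)\le\eps$. Hence, with
probability at least $1-2\eps-o(1)$,
\[
Y^{h_s}-X\ge-C\,h_s(T)\quad\text{on }[s,T]\times\O .
\]
Since $h_s(T)\to0$ and $Y^{h_s}\to Y^0$ in probability, it follows that
$\P(Y^0\ge X)\ge1-2\eps$. As $\eps$ is arbitrary, \eqref{goal} holds, and the proof
is complete.
\end{proof}

\section{Nonuniqueness and criteria for well-posedness}
Let $f_n^+$ and $f_n^-$ be the approximations \eqref{fn} with $\varrho$ supported in
$(1,2)$ and in $(-2,-1)$, respectively. Let $X_n^\pm$ be the corresponding
solutions. Suppose that there are a point $(t_0,\xi_*)$ and numbers $y_-<y_+$ such
that, for all large $n$,
\begin{equation}\label{sep}
\P\big(X_n^+(t_0,\xi_*)\ge y_+\big)\ge\tfrac34,\qquad
\P\big(X_n^-(t_0,\xi_*)\le y_-\big)\ge\tfrac34 .
\end{equation}
These inequalities pass to weak limits. By Theorem \ref{t:ex}, equation \eqref{eq}
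then has two weak solutions with different laws.

\begin{theorem}\label{t:non}
Assume {\rm i), ii)}. Suppose that $b(a)=0$ and that $f$ has one-sided limits
$f(a-)>f(a+)$ at some $a\in\R$. Then there is $x\in C_0^\infty(\O)$ for which
uniqueness in law fails for \eqref{eq}.
\end{theorem}
\begin{proof}
Put $A_\pm=-f(a\pm)$, so that $A_-<A_+$. Replacing $X$ by $-X$ if necessary, we are
in one of two cases:
\[
\text{(A)}\ \ A_-<0<A_+,\qquad\qquad\text{(B)}\ \ 0\le A_-<A_+ .
\]
Let $c=0$ in case (A). In case (B) let $c=A_-+\kappa^2$, where $\kappa\in(0,1)$ will
be chosen depending only on $A_\pm$. We may assume that the closed ball of centre
$0$ and radius $2r_1$ lies in $\O$. Choose $x\in C_0^\infty(\O)$ equal to
$a-c\,\xi_1^2/2$ on this ball. Let $\Gamma=\{|\xi|\le r_1,\ c\,\xi_1=0\}$. Then
$|x-a|\le C\dist(\cdot,\Gamma)^2$ on $\O$.

\emph{Step 1: the noise is of lower order near $\Gamma$.} Let $X=X_n^\pm$ and
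$N=N_{b(X)g}$. The constants below do not depend on $n$. By \eqref{mild}, Lemma
\ref{l:reg} and $b(a)=0$,
\[
\|b(X)\|_m\le C\|X-a\|_m\le C\big(\varpi+\|N\|_m\big).
\]
Also $e^{(t-s)\Delta}\varpi(s,\cdot)\le C\varpi(t,\cdot)$. Starting from
$\|N\|_m\le C\sqrt t$, two applications of \eqref{bdg} give first
$\|N\|_m\le C\varpi$ and then $\|N\|_m\le C\varpi^{3/2}$. By Lemmas \ref{l:reg} and
\ref{l:path} there is $M$ such that, with probability at least $3/4$,
\begin{equation}\label{good}
|N|\le M\varpi^{5/4},\qquad \|X\|_{\mathcal H}\le M .
\end{equation}
The rest of the argument is pathwise on this event.

\emph{Step 2: localization.} For $L\sqrt{t_0}\le r_2\le r_1$ let
\[
D=\{(t,\xi):0\le t\le t_0,\ |\xi|\le r_2-L\sqrt t\}.
\]
Suppose $(t,\xi)\in D$, $s<t$ and $(s,y)\notin D$. Then
$|y-\xi|\ge L(\sqrt t-\sqrt s)$. Fix $\eps>0$. By scaling and dominated convergence
we can choose $L$ so that
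\[
\iint_{D\cap\{s<t\}}p_{t-s}(\xi-y)\,dy\,ds\ge(1-\eps)\,t\qquad\text{for }(t,\xi)\in D.
\]
For $|\xi|\le r_1$ we have $e^{t\Delta}x=x-ct+o(t)$. Replacing the Dirichlet kernel
by $p_t$ in the drift term of \eqref{mild} also costs $o(t)$. So if $r_2$ and $t_0$
are small, \eqref{good} gives on $D$
\begin{equation}\label{loc}
X(t,\xi)-a=-\frac c2\,\xi_1^2-ct
-\iint_{D\cap\{s<t\}}p_{t-s}(\xi-y)\,f_n^\pm(X(s,y))\,dy\,ds+O(\eps\varpi).
\end{equation}
On $D$ we have $\varpi=t$ in case (A) and $\varpi=t+\xi_1^2$ in case (B). By
\eqref{good}, $X$ is uniformly close to $a$ on $D$ when $r_2$ and $t_0$ are small. For
large $n$ we therefore have on $D$
\[
\begin{gathered}
-f_n^+(X)\ge A_--\eps,\qquad -f_n^+(X)\ge A_+-\eps\ \text{ if }X>a-1/n,\\
-f_n^-(X)\le A_-+\eps\ \text{ if }X<a+1/n .
\end{gathered}
\]

\emph{Step 3: the lower solution.} At time $0$, $X_n^-\le a$ on $D$. Suppose that
$X_n^-<a+1/n$ on $D\cap\{s<t\}$. Then by \eqref{loc}, at the points of $D$ at time
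$t$,
\[
X_n^--a\le-\frac c2\,\xi_1^2+(A_--c)\,t+C\eps\varpi\le-c_2\,t .
\]
Here $c_2=(c-A_-)/2>0$, and $\eps$ is taken small. So there is no first time at which
$X_n^-$ reaches $a+1/n$ in $D$. Consequently $X_n^-(t_0,0)\le a-c_2t_0$.

\emph{Step 4: the upper solution.} In case (A) the same argument gives
$X_n^+(t_0,0)\ge a+A_+t_0/2$. In case (B) let $D'=D\cap\{|\xi_1|\le\kappa\sqrt t\}$. At
time $0$, $X_n^+=a$ on $D'$. There is an absolute constant $c_*>0$ such that, for
$|\xi_1|\le\kappa\sqrt t$,
\[
\int_{t/4}^{t/2}\!\!\int_{|y_1|\le\kappa\sqrt s}p_{t-s}(\xi-y)\,dy\,ds\ge c_*\kappa\,t .
\]
Suppose that $X_n^+>a-1/n$ on $D'\cap\{s<t\}$. Then by \eqref{loc}, at the points of
$D'$ at time $t$,
\[
X_n^+-a\ge\Big(c_*\kappa\,(A_+-A_-)-\frac{c\,\kappa^2}2-\kappa^2-C\eps\Big)\,t .
\]
The bracket is positive if $\kappa$, and then $\eps$, is small enough. As in Step 3,
the bound holds on all of $D'$, and in particular at $(t_0,0)$. This proves
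\eqref{sep}.
\end{proof}

We call $f$ \emph{piecewise Lipschitz} if there is a locally finite set such that $f$
is Lipschitz on every bounded open interval disjoint from it.

\begin{Corollary}\label{c:iff}
Assume {\rm i), ii)} and $g_1\ge c\,\varphi$ with $c>0$, and let $f$ be piecewise
Lipschitz. The following statements are equivalent.
\begin{description}
\item[(1)] Equation \eqref{eq} has a unique strong solution for every $x$ satisfying
{\rm iii)}.
\item[(2)] Uniqueness in law holds for every $x\in C_0^\infty(\O)$.
\item[(3)] $b(a)\neq0$ at every $a$ with $f(a-)>f(a+)$.
\end{description}
\end{Corollary}
\begin{proof}
Clearly (1) implies (2), and (2) implies (3) by Theorem \ref{t:non}. By \eqref{occ}
the values of $f$ on a null set play no role, so we may take $f$ right-continuous.
Then $f$ is dissipative near $a$ if $f(a-)\le f(a+)$, and $-f$ is dissipative near
$a$ otherwise. Thus (3) implies Hypothesis \ref{h}, and Theorem \ref{t:main} gives
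(1).
\end{proof}

The last theorem shows that the rate at which the noise vanishes in Hypothesis
\ref{h}(a) cannot be replaced by a higher power.

\begin{theorem}\label{t:flat}
Assume {\rm ii)} and $b\equiv1$. Let $\xi_0\in\cO$, and put $j=1$ if $\xi_0\in\bO$ and
$j=2$ if $\xi_0\in\O$. Suppose that for some $\sigma>0$
\[
|g(\xi)|\le C\varphi(\xi)\,|\xi-\xi_0|^{j-1+\sigma},\qquad\xi\in\O .
\]
Let $x=-\varphi\,|\xi-\xi_0|^j$ and $f=-A\,\mathbf 1_{(0,\infty)}$. If $A$ is large
enough, uniqueness in law fails for \eqref{eq}.
\end{theorem}
\begin{proof}
The datum $x$ is of class $C^{1,1}$, so it satisfies iii). Take $\Gamma=\{\xi_0\}$. For
$\gamma\ge0$ and $t\le1$, the bounds \eqref{kernel} give
\begin{equation}\label{two}
C^{-1}\varphi\,\varpi^{\gamma/2}\le e^{t\Delta}\big(\varphi\,|\cdot-\xi_0|^\gamma\big)
\le C\varphi\,\varpi^{\gamma/2}.
\end{equation}
For the upper bound use
$(1\wedge\varphi(\xi)/\sqrt t)\,\varphi(y)\le C\varphi(\xi)(1+|\xi-y|/\sqrt t)$. For the
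lower bound integrate over a fixed fraction of the ball $|y-\xi|\le\sqrt t$ on which
$\varphi(y)\ge c(\varphi(\xi)+\sqrt t)$ and $|y-\xi_0|\ge c\,\varpi^{1/2}$.

We may assume $T\le1$, since solutions on a longer interval are obtained from the same
approximations. Let $N=N_g$. By \eqref{bdg} and \eqref{two},
$\|N/\varphi\|_m\le C_m\varpi^{(j+\sigma)/2}$. Lemma \ref{l:path} and \eqref{mr2} give
\[
|N|/\varphi\le\Theta\,\min\big(\varpi^{j/2+\sigma/4},\,t^{1/8}\big).
\]
Hence $\sup_\xi|N(t,\xi)|/(\varphi\,\varpi^{j/2})\to0$ a.s.\ as $t\to0$. By \eqref{two}
there is $t_0>0$ such that, with probability at least $3/4$, the process
$X^0=e^{t\Delta}x+N$ satisfies
\[
-C\varphi\,\varpi^{j/2}\le X^0\le0\quad\text{on }[0,t_0]\times\O .
\]
Here $t_0$ and $C$ do not depend on $A$. We work on this event. The noise is additive
and $f_n^-=0$ on $(-\infty,0]$, so $X_n^-=X^0\le0$ up to time $t_0$.

Let $v$ be the inner unit normal at $\xi_0$, or any unit vector if $\xi_0\in\O$, and set
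\[
D=\{(t,\xi):0\le t\le t_0,\ |\xi-\xi_0-2\sqrt t\,v|\le\sqrt t\}.
\]
After decreasing $t_0$, we have $\dist(\xi,\bO)\ge\sqrt t/2$ and $X^0\ge-C_1t$ on $D$. By
\eqref{kernel}, $\int_0^te^{(t-s)\Delta}\mathbf 1_D(s,\cdot)\,ds\ge c_*t$ on $D$. The
constants $C_1$ and $c_*>0$ do not depend on $A$.

Now $0\le-f_n^+\le A$, and so $X_n^+\le At_0$. For large $n$ we have
$-f_n^+(X_n^+)=A$ wherever $X_n^+>-1/n$. Suppose this last inequality holds on
$D\cap\{s<t\}$. Then $X_n^+\ge(c_*A-C_1)t$ at the points of $D$ at time $t$. Take
$A\ge(C_1+1)/c_*$. Since $X_n^+(0,\xi_0)=0$, the continuation argument used for Theorem
\ref{t:non} gives $X_n^+\ge t$ on all of $D$. This proves \eqref{sep}.
\end{proof}

\begin{Corollary}\label{c:iff2}
Let $b\equiv1$ and $W=g_1\beta_1$, where $g_1\in C^2(\cO)$, $g_1\ge0$ and $g_1=0$ on
$\bO$. Equation \eqref{eq} has a unique strong solution for all piecewise Lipschitz $f$
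of linear growth and all $x$ satisfying {\rm iii)} if and only if $g_1\ge c\,\varphi$ for
some $c>0$.
\end{Corollary}
\begin{proof}
Sufficiency follows from Corollary \ref{c:iff}. The function $g_1/\varphi$ is
nonnegative, Lipschitz on $\cO$ and of class $C^2$ in $\O$. If it vanishes at some
$\xi_0\in\cO$, then Theorem \ref{t:flat} applies with $\sigma=1$.
\end{proof}

\begin{Remark}
Hypothesis \ref{h}(c) is automatic for piecewise Lipschitz $f$. We do not know whether
it can be dropped for general Borel $f$. We have also not treated initial data that are
only in $H_0^1(\O)$, noise without a positive mode, or the parabolic systems of
\cite[Section 5]{BBT}. The argument of Section 4 relies on the order structure of the
scalar equation.
\end{Remark}

\end{document}
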